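# A Note on the Cost of Many Eavesdroppers in the Multi-antenna Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Shamai used channel enhancement to find the secrecy capacity of the vector Gaussian wiretap channel under an input covariance constraint. With $K$ non-colluding eavesdroppers, the smallest of the $K$ resulting capacities is an upper bound. This note shows that the bound can be too large by a factor arbitrarily close to $K$, already with two transmit antennas, and never by more. The example comes from a first-order formula for the secrecy capacity. The formula holds for any numbers of antennas and eavesdroppers, in the limit where all eavesdropper channels approach the legitimate one. The same results hold for $K$ legitimate receivers and one eavesdropper. The converse rests on a new extremal entropy inequality, proved by converting an arbitrary code into a code for parallel scalar channels.

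## 1 Introduction

A transmitter with $t$ antennas uses a real Gaussian channel $n$ times. Its input is an $n\times t$ matrix $X$ with rows $x_i^T$. A terminal with signal-to-noise (SNR) matrix $B\succeq0$ observes
$$Y_B=XB^{1/2}+W,\tag{1}$$
where $W$ has independent standard normal entries. For $B\succ0$ this is equivalent to additive noise of covariance $B^{-1}$. The input must obey
$$X^TX\preceq nS\tag{2}$$
for a given $S\succ0$.

Some terminals are legitimate receivers and the others are eavesdroppers. A uniform message $M$ is encoded stochastically. Every receiver must decode it with vanishing error probability, and $I(M;Y_B)/n$ must vanish uniformly over the eavesdroppers. The secrecy capacity $C$ is the supremum of the possible rates, in nats.

For one receiver and one eavesdropper, Liu and Shamai [1] proved that the secrecy capacity is
$$\max_{0\preceq Q\preceq S}\ \frac12\log\frac{\det(\mathbf I+QB_r)}{\det(\mathbf I+QB_e)}.\tag{3}$$
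Khisti and Wornell [2] and Oggier and Hassibi [3] treated the total power constraint by other methods. Liu and Shamai were guided by the parallel Gaussian channel, on which one transmits only over the subchannels that favor the receiver. We ask how far this picture extends when terminals are added.

Call a channel *one-sided* if it has one receiver and $K$ eavesdroppers, or $K$ receivers and one eavesdropper. Let $C_k$ be the value of (3) for the $k$th pair. Then
$$C\le\min_k C_k.\tag{4}$$

This pairwise bound is tight when $S$ and all SNR matrices are diagonal. That was shown by Khisti, Tchamkerten and Wornell [4] for many receivers, and by Liu, Prabhakaran and Vishwanath [5] for many eavesdroppers. Pairwise bounds also give the converse for degraded channels [6] and for the uncertainty sets studied by Schaefer and Loyka [7]. Ekrem and Ulukus [8] obtained achievable rates, and the capacity in special cases, for two receivers. Khisti [9] showed that the pairwise bound can overestimate the secure degrees of freedom, but his argument needs several terminals on both sides. We know of no published improvement of (4) for one-sided channels.

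We show that the worst-case ratio of the two sides of (4) is exactly $K$ (Theorem 2). Thus plain time sharing among $K$ single-pair codes can be essentially optimal. To prove this, we determine $C$ to first order for every one-sided channel whose SNR matrices approach a common positive definite limit (Theorem 1). In that limit, an eavesdropper of unknown orientation can cost a factor exponential in $t$.

In place of enhancing the vector channel, our converse modifies the code. Two ideas behind it have precedents. Overlap matrices are known to become symmetric in suitably perturbed spin glasses and inference problems [10, 11]. We prove a bound of this kind that needs no perturbation and holds for every prior. Kraus, Cirac, Karnas and Lewenstein [12] showed that a state on $\mathbb C^2\otimes\mathbb C^N$ is separable if it is invariant under transposition of the first factor. We prove an approximate version that is uniform in the dimension, and apply it $t-1$ times.

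## 2 Capacity Characterization via a Parallelization Argument

### 2.1 Capacity characterization

Fix $A\succ0$, $S\succ0$ and a nonempty compact set $\mathcal D$ of symmetric $t\times t$ matrices. For small $\delta>0$, consider two channels.

- **(E)** The receiver has SNR matrix $A$. For each $D\in\mathcal D$ there is an eavesdropper with SNR matrix $A-\delta D$.
- **(R)** The eavesdropper has SNR matrix $A$. For each $D\in\mathcal D$ there is a receiver with SNR matrix $A+\delta D$.

The matrices $D$ may be indefinite and need not commute. Let $E=(S^{-1}+A)^{-1}$ and $[a]_+=\max(a,0)$, and define
$$\gamma(\mathcal D)=\sup_{\substack{m\ge1,\ Q_j\succeq0\\ Q_1+\dots+Q_m=E}}\ \min_{D\in\mathcal D}\ \sum_{j=1}^m[\operatorname{Tr}(Q_jD)]_+ .\tag{5}$$

**Theorem 1:** For fixed $A$, $S$ and $\mathcal D$, the secrecy capacity of each of the channels (E) and (R) satisfies
$$C=\frac{\delta}{2}\,\gamma(\mathcal D)+o(\delta)\qquad(\delta\downarrow0).\tag{6}$$

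The point of (5) is that one decomposition of $E$ must serve all terminals, whereas (4) lets each pair choose its own.

For $\mathcal D=\{D_1,\dots,D_K\}$, (5) is a semidefinite program. Merge the $Q_j$ that have the same set $J=\{k:\operatorname{Tr}(Q_jD_k)>0\}$. This shows that $\gamma$ is the maximum of $\min_k\sum_{J\ni k}\operatorname{Tr}(Q_JD_k)$ over decompositions of $E$ indexed by the subsets $J\subseteq\{1,\dots,K\}$. The program and its dual are strictly feasible, so
$$\gamma(\mathcal D)=\min_{\mu,\Lambda}\Big\{\operatorname{Tr}(\Lambda E):\ \Lambda\succeq\sum_{k\in J}\mu_kD_k\ \text{ for all }J\Big\},\tag{7}$$
where $\mu$ ranges over probability vectors. The empty set is included, so $\Lambda\succeq0$.

*Proof of Theorem 1:* We may assume that $\mathcal D$ is finite. Indeed, let $\mathcal D_0\subseteq\mathcal D$ be a finite $\epsilon$-net in operator norm. By degradedness, the capacity for $\mathcal D$ lies between those for $\mathcal D_0-\epsilon\mathbf I$ and $\mathcal D_0$. The three values of $\gamma$ differ by at most $\epsilon\operatorname{Tr}E$. After rescaling $\delta$, we may also assume that each $D_k$ has operator norm at most one.

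We repeatedly use the fact that $Y_{B+B'}$ carries the same information as a pair $(Y_B,Y_{B'})$ with independent noises. For inputs, $\|X\|$ denotes the Frobenius norm.

*Converse.* The following inequality is proved in Appendix A.

> Let $D_k^r,D_k^e$ be symmetric matrices of operator norm at most one. Let $(\mu,\Lambda)$ be feasible in (7) for $D_k=D_k^r-D_k^e$. For each $\epsilon>0$ there is an $L\ge1$ such that, for all $n$, all finite-valued $M$ and all bounded random $X\in\mathbb R^{n\times t}$,
> $$\sum_k\mu_k\Big[H(M|Y_{L\mathbf I+D_k^e})-2H(M|Y_{L\mathbf I+D_k^r})\Big]\le\frac12\,\mathbb E\operatorname{Tr}(X\Lambda X^T)+\epsilon\,\mathbb E\|X\|^2.\tag{8}$$

Take $(\mu,\Lambda)$ optimal. Put $(D_k^r,D_k^e)=(0,-D_k)$ for (E) and $(D_k,0)$ for (R). Fix $\epsilon$, and let $\delta$ be so small that $A_0=A-\delta L\mathbf I\succ0$.

Given a code, let $T_0=Y_{A_0}$ and $\tilde X=X-\mathbb E[X|T_0]$. Comparison with the linear estimator designed for rows of covariance $S$ gives
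$$\mathbb E[\tilde X^T\tilde X]\preceq n(S^{-1}+A_0)^{-1}.$$
Observing $X$ at SNR matrix $A+\delta D$ is equivalent to observing $T_0$ and then observing $\sqrt\delta\,\tilde X$ at SNR matrix $L\mathbf I+D$. Apply (8) to the conditional law of $(M,\sqrt\delta\,\tilde X)$ given $T_0$, and average over $T_0$. For reliable and secure codes of rate $R$, Fano's inequality shows that the left side is $nR-o(n)$. Hence
$$C\le\delta\operatorname{Tr}\big[(\tfrac12\Lambda+\epsilon\mathbf I)(S^{-1}+A-\delta L\mathbf I)^{-1}\big].$$
Divide by $\delta$, let $\delta\downarrow0$, and then let $\epsilon\downarrow0$.

*Achievability.* We use the random binning bound of [6] on blocks, with a time-sharing variable. If $F$ and $V$ are finite-valued, $(F,V,X)$ is independent of the noise, and $\mathbb E[X^TX]\preceq nS$, then
$$nC\ge\min_{\text{receivers}}I(V;Y_B|F)-\max_{\text{eavesdroppers}}I(V;Y_B|F).\tag{9}$$
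The expected covariance constraint suffices here for the usual reason. After a small fraction of silent channel uses is appended, the random code satisfies (2) with probability tending to one. Sending zero otherwise changes the error probability and the normalized leakage by $o(1)$.

Fix $Q_1,\dots,Q_m$ as in (5). Take independent vectors $y_A\sim\mathcal N(0,S+A^{-1})$ and $z_j\sim\mathcal N(0,Q_j)$, and set
$$u_j=Q_jAy_A+z_j,\qquad x=\sum_ju_j=EAy_A+\sum_jz_j .$$
Then $(x,y_A)$ is distributed as an $\mathcal N(0,S)$ input and its output under noise covariance $A^{-1}$. Also $\operatorname{Cov}(u_j,y_A-x)=Q_j-Q_j=0$, so the noise is independent of $u=(u_1,\dots,u_m)$.

Let $y_B$ be the output under noise covariance $B^{-1}$. For $\mathcal L\subseteq\{1,\dots,m\}$,
$$I(u_{\mathcal L};y_B)=\tfrac12\log\det(\mathbf I+SB)-\tfrac12\log\det(\mathbf I+\operatorname{Cov}(x|u_{\mathcal L})B).$$
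Its gradient at $B=A$ is $\frac12[\operatorname{Cov}(x|y_A)-\operatorname{Cov}(x|y_A,u_{\mathcal L})]=\frac12\sum_{j\in\mathcal L}Q_j$. Thus
$$I(u_{\mathcal L};y_{A\pm\delta D})-I(u_{\mathcal L};y_A)=\pm\frac\delta2\sum_{j\in\mathcal L}\operatorname{Tr}(Q_jD)+O(\delta^2).\tag{10}$$

Keeping $x$ unchanged, quantize each $u_j$ to a finite alphabet, finely enough that (10) still holds. The $u_j$ remain conditionally independent given $y_A$. Take $n$ independent copies and bin each sequence separately, in the manner of [13]. By the Slepian–Wolf theorem, for large $n$ there are functions $G_j$ of $u_j^n$ with
$$H(G_j)\le nH(u_j|y_A)+n\delta^2,\qquad H(u_j^n|G_j,y_A^n)\le n\delta^2 .$$
Write $G=(G_1,\dots,G_m)$. For a given $D\in\mathcal D$, let $\mathcal L=\{j:\operatorname{Tr}(Q_jD)>0\}$.

For (E), use $V=u^n$ and $F=G$ in (9). With $B=A-\delta D$, the difference of mutual informations is
$$\begin{aligned}H(u^n|y_B^n,G)-H(u^n|y_A^n,G)&\ge nH(u_{\mathcal L}|u_{\mathcal L^c},y_B)-\sum_{j\in\mathcal L}H(G_j)-mn\delta^2\\&\ge n\big[I(u_{\mathcal L};y_A|u_{\mathcal L^c})-I(u_{\mathcal L};y_B|u_{\mathcal L^c})-2m\delta^2\big].\end{aligned}$$

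For (R), use $V=G$ and constant $F$. With $B=A+\delta D$, the difference is
$$\begin{aligned}H(G|y_A^n)-H(G|y_B^n)&\ge\sum_jH(G_j|y_A^n)-\sum_{j\in\mathcal L}nH(u_j|y_B)-\sum_{j\notin\mathcal L}H(G_j)\\&\ge n\sum_{j\in\mathcal L}\big[I(u_j;y_B)-I(u_j;y_A)\big]-2mn\delta^2 .\end{aligned}$$

By (10) and the chain rule, both bounds equal $n\big(\frac\delta2\sum_j[\operatorname{Tr}(Q_jD)]_++O(\delta^2)\big)$. Minimizing over $D$, letting $\delta\downarrow0$ and then optimizing the decomposition gives (6). ∎

We now use Theorem 1 to determine the worst case of (4) over all one-sided channels.

**Theorem 2:** The following statements hold both for $K$ eavesdroppers with one receiver and for $K$ receivers with one eavesdropper.

(a) Every such channel with all $C_k>0$ has
$$C\ge\Big(\sum_k 1/C_k\Big)^{-1}.\tag{11}$$

(b) For any $c_1,\dots,c_K>0$ and $\epsilon>0$, there are a scale $\lambda>0$ and a channel with $t=2$ such that
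$$|C_k/\lambda-c_k|\le\epsilon\ \text{ for all }k,\qquad C/\lambda\le\Big(\sum_k1/c_k\Big)^{-1}+\epsilon .$$
If $t$ is unrestricted, one can take $\lambda=1$.

In particular, the infimum of $C/\min_kC_k$ is $1/K$, and it is approached with $t=2$.

Part (a) is the familiar time-sharing bound; compare [9, Proposition 1]. Part (b) says that it is the best possible continuous lower bound in terms of $C_1,\dots,C_K$. The case $\lambda=1$ shows that the loss also occurs at large rates.

*Proof of Theorem 2:* For (a), let $\bar C$ be the right side of (11). Divide a block into segments of relative lengths $\bar C/C_k$. In segment $k$, send an independent message $V_k$ with a capacity-approaching code for pair $k$, so that $H(V_k)=n\bar C-o(n)$. Let $V=(V_1,\dots,V_K)$.

With one receiver, its equivocation about $V$ is $o(n)$, while that of each eavesdropper is at least $n\bar C-o(n)$. With one eavesdropper, its information about $V$ is $o(n)$, while that of each receiver is at least $n\bar C-o(n)$. In both cases (9) gives (11).

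For (b), take $S=A^{-1}=2\operatorname{diag}(1,p)$, so that $E=\operatorname{diag}(1,p)$. Define $D_k$ by
$$v^TD_kv=c_k\big[v_1^2-4(v_2-kv_1)^2\big],\qquad k=1,\dots,K .$$
This form is positive only if $|v_2-kv_1|<|v_1|/2$, which holds for at most one $k$. Therefore
$$\sum_kc_k^{-1}[v^TD_kv]_+\le v_1^2 .$$
Splitting the $Q_j$ in (5) into rank-one terms $vv^T$ cannot decrease the objective. Summing the last inequality over these terms gives
$$\gamma(\mathcal D)\sum_k1/c_k\le E_{11}=1 .$$

The same argument gives $\gamma(\{D_k\})\le c_k$. For $v=(1,k)^T$ we have $vv^T/(1+k^2/p)\preceq E$, so $\gamma(\{D_k\})\ge c_k/(1+K^2/p)$. Choose $p$ large and then $\delta$ small. Theorem 1, applied to $\mathcal D$ and to each $\{D_k\}$, proves (b) with $\lambda=\delta/2$.

To obtain $\lambda=1$, take $\delta=2/N$ with $N$ a large integer, and form the block-diagonal sum of $N$ copies of the channel and of $S$. A length-$n$ code for the sum is a length-$Nn$ code for the original channel satisfying (2). Hence $C$ and each $C_k$ grow by a factor of at most $N$. A block-diagonal $Q$ in (3) shows that each $C_k$ grows by exactly that factor. ∎

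**Corollary:** Let $S=A^{-1}=2\mathbf I$, and let $\mathcal D$ consist of all orthogonal conjugates of $D=\operatorname{diag}(1,-1,\dots,-1)$. As $\delta\downarrow0$, the ratio of $C$ to the common pairwise capacity tends to $t\,\mathbb E[2v_1^2-1]_+$, where $v$ is uniform on the unit sphere. This limit equals $2/\pi$ for $t=2$, and it is at most $2te^{-t/4}$ for every $t$.

*Proof:* Here $E=\mathbf I$ and $\gamma(\{D\})=1$. For any rank-one decomposition of $\mathbf I$, the average of the sum in (5) over rotations of $D$ is $t\,\mathbb E[v^TDv]_+$. This bounds $\gamma(\mathcal D)$ from above. The bound is approached by $Q_j=t\,\mathbb E[vv^T1\{v\in\mathcal C_j\}]$, where the cells $\mathcal C_j$ form a fine partition of the sphere. For $t=2$ it equals $2\,\mathbb E[\cos2\theta]_+=2/\pi$. The general estimate follows from the standard cap bound $\Pr(v_1\ge1/\sqrt2)\le e^{-t/4}$. ∎

### 2.2 Physical intuition

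The matrix $E$ is the error covariance of a Gaussian input observed at SNR matrix $A$. The optimal scheme divides this residual uncertainty into independent layers with covariances $Q_j$. Layer $j$ favors the receiver over the eavesdropper by about $\frac\delta2\operatorname{Tr}(Q_jD)$. Separate binning lets each pair collect its favorable layers without paying for the others.

When all matrices are diagonal, the coordinate axes are the best layers for every pair at once, which explains why (4) is tight. In general each pair prefers its own layers. In the example of Theorem 2, the preferred directions all draw on the same entry $E_{11}$, yet no layer is useful to two pairs. After normalization by $E$, the requirement of a common decomposition is the condition called joint measurability in quantum theory [14].

The converse explains why no other code does better. Close terminals share almost all of their observation. Given the shared part, the remaining equivocation depends essentially on correlations between codewords that are still plausible. Rotational invariance of the shared noise makes these correlations almost symmetric in the antenna indices. Symmetric correlations can be reproduced by a longer code that uses one dimension fewer in each channel use. After $t-1$ such steps, every channel use is scalar.

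The enhancement in [1] is tailored to one eavesdropper, so it cannot detect competition between several. Here a single parallel code is constructed for all terminals, and only its scalar subchannels are enhanced.

The results have two limitations. The converse uses compactness, so it gives no explicit bound on the $o(\delta)$ term or on the scale $\lambda$. Also, with several terminals on both sides, (8) still gives an upper bound, but we do not claim a matching scheme.

## Appendix A: Proof of Inequality (8)

It suffices to treat finite-valued $X$. Under quantization of a bounded $X$, the law of $(M,Y_B)$ converges in total variation, so every term of (8) converges. We will use the standard bound
$$I(\Theta;g+W|T)\le\tfrac12\mathbb E\|g\|^2,\tag{12}$$
where $g$ is a function of $(\Theta,T)$ and $W$ is independent standard Gaussian noise.

Let $\Theta=(M,X)$, $P=\mathbb E\|X\|^2$ and $T=\sqrt s\,X+W$. A *replica* is a random variable $\Theta'=(M',X')$ such that $(\Theta',T)$ has the same law as $(\Theta,T)$. Its *cost* is $I(\Theta;\Theta'|T)$.

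**Lemma 1:** For every replica and every skew-symmetric linear contraction $\Omega$ of the Euclidean space $\mathbb R^{n\times t}$,
$$|\mathbb E\langle\Omega X,X'\rangle|\le2\sqrt{P\,I(\Theta;\Theta'|T)/s}.$$

*Proof:* By scaling, take $s=1$. Let $\pi$ be the law of $\Theta$, let $X_\theta$ be the input in state $\theta$, and define
$$\Psi(\theta,w)=\log\sum_{\theta'}\pi(\theta')\exp\big(\langle w,X_{\theta'}-X_\theta\rangle-\tfrac12\|X_{\theta'}-X_\theta\|^2\big).$$
At $(\Theta,W)$, the summands are proportional to the posterior $\pi(\theta'|T)$.

For real $\alpha$, let $O=e^{\alpha\Omega}$ and $g=\langle(O-\mathbf I)W,X'-X\rangle$. Condition on $(\Theta,T)$ and apply the Donsker–Varadhan inequality to the law of $\Theta'$, with reference measure $\pi(\cdot|T)$. Averaging gives
$$\mathbb Eg\le I(\Theta;\Theta'|T)+\mathbb E\big[\Psi(\Theta,OW)-\Psi(\Theta,W)\big].$$
The last expectation is zero, because $O$ is orthogonal and $W$ is independent of $\Theta$.

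Now $W'=T-X'$ is centered and independent of $X'$, and $W=W'+X'-X$. Also $O-\mathbf I-\alpha\Omega$ has operator norm at most $\alpha^2/2$. Therefore
$$\mathbb Eg=\mathbb E\langle(O-\mathbf I)(X'-X),X'\rangle\ge-\alpha\,\mathbb E\langle\Omega X,X'\rangle-\alpha^2P .$$
Optimizing over $\alpha$ proves the lemma. ∎

The next lemma is proved in Appendix B.

**Lemma 2:** For every $r\ge2$ and $\eta>0$ there is a $\rho>0$ with the following property. Let $\mathcal W$ be a set of linear contractions of a real Hilbert space $\mathcal H$ that contains the identity and is closed under products and adjoints. Let $\xi_1,\dots,\xi_r\in\mathcal H$ and $P=\sum_a\|\xi_a\|^2$. Suppose that
$$|\langle\xi_1,w\xi_2\rangle-\langle\xi_2,w\xi_1\rangle|\le\rho P\qquad\text{for all }w\in\mathcal W .$$
Then there are finitely many unit vectors $\nu^j\in\mathbb R^r$ and vectors $\zeta_1^j,\dots,\zeta_r^j\in\mathcal H$ such that

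1. $\sum_a\nu_a^j\zeta_a^j=0$ for each $j$;
2. $\big|\sum_j\langle\zeta_a^j,w\zeta_b^j\rangle-\langle\xi_a,w\xi_b\rangle\big|\le\eta P$ for all $a,b$ and all $w\in\mathcal W$.

To prove (8), write
$$\Phi_L(M,X)=\sum_k\mu_k\big[H(M|Y_{L\mathbf I+D_k^e})-2H(M|Y_{L\mathbf I+D_k^r})\big]-\tfrac12\mathbb E\operatorname{Tr}(X\Lambda X^T).$$
Say that $X$ has *width* $r$ if each $x_i$ lies almost surely in a fixed $r$-dimensional subspace, which may depend on $i$. We prove the following claim by induction on $r$. The case $r=t$ is (8).

**Claim:** For each $\epsilon>0$ there is an $L\ge1$ such that $\Phi_L(M,X)\le\epsilon\,\mathbb E\|X\|^2$ for all $n$ and all finite-valued $(M,X)$ with $X$ of width $r$.

*Width one.* Write $x_i=a_ib_i$ with fixed unit vectors $b_i$. Row $i$ of $Y_B$ is equivalent to a scalar observation of $a_i$ at SNR $b_i^TBb_i$. Give the eavesdropper of pair $k$ an extra observation of each $a_i$ at SNR $[b_i^TD_kb_i]_+$. It can then simulate the receiver of that pair. By (12),
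$$H(M|Y_{\mathbf I+D_k^e})-H(M|Y_{\mathbf I+D_k^r})\le\tfrac12\sum_i[b_i^TD_kb_i]_+\,\mathbb Ea_i^2 .$$
Feasibility in (7) gives $\sum_k\mu_k[b^TD_kb]_+\le b^T\Lambda b$ for every $b$. Hence $\Phi_1\le0$.

*Induction step.* Let $r\ge2$. Let $\ell$ be the value of $L$ that the claim provides for width $r-1$ and tolerance $\epsilon$, and put $\kappa=\ell+1$. Choose $\beta\in(0,1]$ with
$$\beta(6\kappa+\|\Lambda\|_{\rm op})\le\epsilon .$$
Take $\rho$ from Lemma 2 with $\eta=\beta/r^2$, and set $s=8\kappa/\rho^2$ and $L=s+\ell$. These choices do not depend on $n$, $M$ or $X$.

We show that $\Phi_L(M,X)\le3\epsilon P$ for width $r$, which suffices since $\epsilon$ is arbitrary. We may assume $\Phi_L(M,X)>0$.

*Step 1: the shared observation.* Each $Y_{L\mathbf I+D}$ in $\Phi_L$ is equivalent to $(T,Y_{\ell\mathbf I+D})$, where $0\preceq\ell\mathbf I+D\preceq\kappa\mathbf I$. By (12), every entropy in $\Phi_L$ lies between $H(M|T)-\kappa P/2$ and $H(M|T)$. Since $\Lambda\succeq0$, we get $0<\Phi_L\le\kappa P-H(M|T)$. Thus
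$$H(M|T)\le\kappa P.\tag{13}$$

*Step 2: reducing the width.* Let $\mathcal H$ be the space of square-integrable $\mathbb R^n$-valued functions of $(\Theta,T)$. A replica defines a contraction of $\mathcal H$ by
$$(wg)(\Theta,T)=\mathbb E[g(\Theta',T)\mid\Theta,T].$$
Call a replica *admissible* if its cost is at most $2\kappa P$ or if $\Theta'=\Theta$.

The operators of admissible replicas are closed under adjoints, which exchange $\Theta$ and $\Theta'$. They are also closed under products. A product corresponds to a Markov chain $\Theta-\Theta'-\Theta''$ given $T$, so data processing bounds its cost. Let $\mathcal W$ consist of all $\Gamma w$, where $w$ is such an operator and $\Gamma$ is a deterministic diagonal $n\times n$ contraction. Since $\Gamma$ commutes with $w$, the set $\mathcal W$ has the closure properties required in Lemma 2.

Choose an orthonormal basis $b_{i1},\dots,b_{ir}$ of the subspace containing $x_i$, and let $\xi_a=(b_{ia}^Tx_i)_{i\le n}\in\mathcal H$. Then $\sum_a\|\xi_a\|^2=P$, and
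$$\langle\xi_1,\Gamma w\xi_2\rangle-\langle\xi_2,\Gamma w\xi_1\rangle=\mathbb E\langle\Omega X,X'\rangle,$$
where $\Omega$ acts on $x_i$ by $\Gamma_{ii}(b_{i2}b_{i1}^T-b_{i1}b_{i2}^T)$. This expression is zero if $\Theta'=\Theta$. Otherwise Lemma 1 bounds its absolute value by $\sqrt{8\kappa/s}\,P=\rho P$.

Apply Lemma 2. Define a longer input $\hat X=\hat X(\Theta,T)$, with rows indexed by pairs $(j,i)$, by
$$\hat x_{ji}=\sum_a(\zeta_a^j)_i\,b_{ia}.$$
By property 1, $\hat x_{ji}$ is orthogonal to the fixed unit vector $\sum_a\nu_a^jb_{ia}$. So for almost every value of $T$, the input $\hat X$ is conditionally finite-valued and has width $r-1$.

Let $B$ be a nonzero symmetric matrix, and write $\hat X'=\hat X(\Theta',T)$. For each pair $a,a'$, use property 2 with $\Gamma_{ii}=b_{ia}^TBb_{ia'}/\|B\|_{\rm op}$. Summing over the $r^2$ pairs gives, for every admissible replica,
$$\big|\mathbb E\operatorname{Tr}(\hat XB\hat X'^T)-\mathbb E\operatorname{Tr}(XBX'^T)\big|\le\beta\|B\|_{\rm op}P.\tag{14}$$
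In particular, $\mathbb E\|\hat X\|^2\le2P$.

*Step 3: comparing equivocations.* We use Gaussian interpolation, as in [15]. Fix $0\preceq B\preceq\kappa\mathbf I$. For $0\le\tau\le1$ and fresh noises $W_0,W_1$, let
$$Z_\tau=\big(\sqrt{1-\tau}\,XB^{1/2}+W_0,\ \ \sqrt\tau\,\hat XB^{1/2}+W_1\big).$$
Let $T^*$ be either $T$ or $(T,M)$. The I–MMSE identity [16] states that the derivative of mutual information with respect to an SNR is half the corresponding minimum mean-square error. Hence
$$\frac{d}{d\tau}I(\Theta;Z_\tau|T^*)=\tfrac12\big[\operatorname{mmse}(\hat XB^{1/2}|Z_\tau,T^*)-\operatorname{mmse}(XB^{1/2}|Z_\tau,T^*)\big].$$

Draw $\Theta'$ as a conditionally independent copy of $\Theta$ given $(Z_\tau,T^*)$. Then
$$\operatorname{mmse}(XB^{1/2}|Z_\tau,T^*)=\mathbb E\operatorname{Tr}(XBX^T)-\mathbb E\operatorname{Tr}(XBX'^T),$$
and likewise for $\hat X$. This $\Theta'$ is an admissible replica, because (12) and (13) give
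$$I(\Theta;\Theta'|T)\le H(M|T)+I(\Theta;Z_\tau|T^*)\le2\kappa P .$$

Apply (14) to this replica and to $\Theta'=\Theta$. It follows that the derivative has absolute value at most $\beta\kappa P$. Since
$$H(M|T,Z_\tau)=H(M|T)-I(\Theta;Z_\tau|T)+I(\Theta;Z_\tau|T,M),$$
integration gives
$$|H(M|T,Z_0)-H(M|T,Z_1)|\le2\beta\kappa P.\tag{15}$$

*Step 4: conclusion.* Use (15) with $B=\ell\mathbf I+D_k^e$ and $B=\ell\mathbf I+D_k^r$. Use (14) with $B=\Lambda$ and $\Theta'=\Theta$. Let $\Phi_\ell(M,\hat X|T)$ denote $\Phi_\ell$ evaluated under the conditional law given $T$. Then
$$\Phi_L(M,X)\le\mathbb E\,\Phi_\ell(M,\hat X|T)+\beta\big(6\kappa+\tfrac12\|\Lambda\|_{\rm op}\big)P\le\epsilon\,\mathbb E\|\hat X\|^2+\epsilon P\le3\epsilon P .$$
The second inequality uses the induction hypothesis. This proves the claim, and with it (8). ∎

## Appendix B: Proof of Lemma 2

The case $P=0$ is trivial, so normalize $P=1$.

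*Exact symmetry.* First suppose that the hypothesis holds with $\rho=0$. Complexify $\mathcal H$, and put $z_\pm=\xi_1\pm\mathrm i\xi_2$. The hypothesis gives $\langle z_+,wz_+\rangle=\langle z_-,wz_-\rangle$ for all $w\in\mathcal W$. By the closure properties of $\mathcal W$, the map $wz_-\mapsto wz_+$ preserves inner products. It therefore extends to an isometry on the closed span of $\mathcal Wz_-$.

Extend this map by zero to a partial isometry $V$. The span and its orthogonal complement are invariant under $\mathcal W$, so $V$ commutes with $\mathcal W$. Taking adjoints, so does $V^*$. The operator
$$U=\begin{pmatrix}V&\mathbf I-VV^*\\ \mathbf I-V^*V&V^*\end{pmatrix}$$
is unitary on $\mathcal H_{\mathbb C}\oplus\mathcal H_{\mathbb C}$ and commutes with each $w\oplus w$. Identify $\mathcal H_{\mathbb C}$ with the first summand, so that $Uz_-=z_+$, and write $w$ for $w\oplus w$.

Partition the unit circle into $m\ge2$ equal arcs with midpoints $e^{\mathrm i\theta_j}$. Let $\Pi_j$ be the corresponding spectral projections of $U$. They commute with $\mathcal W$, so
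$$\sum_j\langle\Pi_j\xi_a,w\Pi_j\xi_b\rangle=\langle\xi_a,w\xi_b\rangle .$$

Let $\nu^j=(-\sin\frac{\theta_j}2,\cos\frac{\theta_j}2,0,\dots,0)$ and $e_j=\Pi_j\sum_a\nu_a^j\xi_a$. A direct calculation gives
$$(U-e^{\mathrm i\theta_j})\Pi_jz_-=\Pi_j(z_+-e^{\mathrm i\theta_j}z_-)=2\mathrm ie^{\mathrm i\theta_j/2}e_j .$$
The left side has norm at most $(\pi/m)\|\Pi_jz_-\|$. Hence $\sum_j\|e_j\|^2\le(\pi/2m)^2$.

The vectors $\zeta_a^j=\Pi_j\xi_a-\nu_a^je_j$ satisfy property 1. By the Cauchy–Schwarz inequality, they satisfy property 2 with error at most $\pi/m+(\pi/2m)^2$.

As a real Hilbert space, $\mathcal H_{\mathbb C}\oplus\mathcal H_{\mathbb C}$ is $\mathcal H^4$, and $w$ acts on each component separately. Replace each $\zeta_a^j$ by its four components, all with the same $\nu^j$. This gives the conclusion in $\mathcal H$, with arbitrarily small error.

*Approximate symmetry.* Suppose that the lemma fails for some $r$ and $\eta$. For each positive integer $l$, choose a counterexample $(\mathcal H_l,\mathcal W_l,(\xi_{a,l})_a)$ with $P=1$ and $\rho=1/l$.

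Fix a free ultrafilter, and let $\mathcal H$ be the Hilbert ultraproduct of the $\mathcal H_l$. Its elements are bounded sequences modulo null sequences, and inner products are limits along the ultrafilter. The sequences $(w_l)$ with $w_l\in\mathcal W_l$ form a set $\mathcal W$ of contractions with the required closure properties. The vectors $\xi_a=(\xi_{a,l})_l$ satisfy the hypothesis with $\rho=0$.

The exact case provides finitely many $\nu^j$ and $\zeta_a^j\in\mathcal H$ with error at most $\eta/2$. Represent each $\zeta_a^j$ by a bounded sequence $(\zeta_{a,l}^j)_l$. After subtracting the null sequence $\nu_a^j\sum_b\nu_b^j\zeta_{b,l}^j$, property 1 holds for every $l$.

Each $l$ is a counterexample, so property 2 fails at some $(w_l,a_l,b_l)$. The pair $(a_l,b_l)$ is constant on a set in the ultrafilter. For that pair, the element $(w_l)\in\mathcal W$ has error at least $\eta$, a contradiction. ∎
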